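# Minimax Robust Estimation Under Modeling Errors and Outliers: An Exact Reduction to Binary Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of a location vector is studied when modeling errors and outliers occur together. The uncertainty class consists of divergence balls and contamination neighborhoods, nested in any number and order. For Gaussian and compound Gaussian nominal distributions, and for a family of divergences that contains the relative entropy, estimation in any dimension is shown to be exactly as hard as one binary robust test. The minimax bias is half the largest distance at which two uncertainty classes overlap. The best error exponent is the Chernoff distance between two classes. In the Gaussian case neither quantity depends on the dimension, and both are attained asymptotically whenever the sample size grows faster than the dimension. For the composite class of Gül and Zoubir, the minimax bias is given by two scalar equations. Counterexamples show that the reduction fails for general unimodal nominal densities and for the total variation distance.

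## I. Introduction

A statistical model can be wrong in two ways. A fraction of the observations may be unrelated to it, and the remaining ones may follow it only approximately. A robust procedure should tolerate both effects, and its designer needs to know how much accuracy this costs.

In hypothesis testing, the two effects were first treated separately. Huber solved the minimax problem for outliers [2], and Huber and Strassen extended the solution to capacities [3]. Levy described modeling errors by relative entropy balls [4]. Gül and Zoubir [1] removed Levy's symmetry assumptions and introduced a composite class, in which every member of a relative entropy ball is contaminated. They noticed that the radii at which two balls begin to overlap obey the same equations as the error exponents of a test. They also proposed the composite class for estimation, without deriving an estimator or its optimal accuracy. Later results on testing can be found in [5], [6].

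For a scalar location parameter and outliers alone, tests lead to exactly optimal estimators [7], [8]. In higher dimensions, two hypotheses still give a lower bound [9], [10], but the available upper bounds lose a constant. Minimum distance and projection estimators are within a factor of about two [9], [11]. The maximum bias and convergence rates of depth estimators are studied in [12], [13]. Combining one-dimensional estimates through Jung's theorem gives the factor $\sqrt2$ for a Gaussian mean [14]. This loss can be real: Jung's factor is unavoidable for robust mean estimation under a covariance bound [15]. For the composite class, no exact multivariate result appears to have been published.

In this paper, it is proven that nothing is lost for the composite class, or for a large family of classes built in the same way. The family is closed under nesting. By the observation in [1] on error exponents, sampling noise can then be treated as one more relative entropy ball. A single theorem therefore determines both the minimax bias and the optimal error exponent.

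The closest geometric result is Linhart's inequality, by which a segment has the least mean width for a given circumradius [16], [17]. It corresponds to the limit of few outliers and no modeling errors, and its proof rests on monotonicity over Voronoi cells. Monotonicity is not enough in the presence of modeling errors, since the result is then false for general unimodal densities. The proof given here uses a reflection inequality for convex functions.

The remainder is arranged as follows. Section II states the model and the main theorem, which is proven in Section III. Section IV evaluates the bias for the class of [1]. Section V treats fixed sample size and sequential estimation. Section VI gives the counterexamples, and Section VII concludes.

## II. The Composite Uncertainty Model

Let $F_\theta$, $\theta\in\mathbb R^d$, have the density $f(y-\theta)$, where

$$f(y)=\exp \ell(|y|^2),\qquad \ell:(0,\infty)\to\mathbb R\ \text{ convex}. \tag{1}$$

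Integrability forces $\ell$ to be decreasing. Condition (1) holds for the standard Gaussian density. Since mixtures preserve log-convexity, it also holds for all Gaussian scale mixtures (compound Gaussian densities), such as the Student densities. A known scatter matrix can be removed by whitening.

For finite measures $G,P$ with densities $g,p$ with respect to a common measure $\mu$, let

$$D_\phi(G,P)=\int p\,\phi(g/p)\,d\mu .$$

As usual, the integrand is $p\phi(0+)$ if $g=0<p$, it is $g\phi'(\infty)$ if $p=0<g$, and it is zero if $g=p=0$. The function $\phi:(0,\infty)\to[0,\infty)$ is called *admissible* if it is convex and continuously differentiable, $\phi(1)=0$, and

$$z\mapsto\phi'(e^z)\ \text{ is concave on }\mathbb R. \tag{2}$$

Sums of admissible functions are admissible. Table I lists examples. The relative entropy is denoted by $D$.

**Table I. Admissible divergences**

| Divergence | $\phi'(e^z)$ |
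|---|---|
| Relative entropy | $z$ |
| Reverse relative entropy | $1-e^{-z}$ |
| Squared Hellinger distance | $1-e^{-z/2}$ |
| $\alpha$-divergence, $\alpha<1$ | $(1-e^{-(1-\alpha)z})/(1-\alpha)$ |
| Jensen–Shannon divergence | $\ln 2-\ln(1+e^{-z})$ |
| $\epsilon$-contamination | $\min\{z-\ln(1-\epsilon),0\}$ |

In the last row, $D_\phi(G,P)=0$ holds exactly when $G\ge(1-\epsilon)P$. The ball of radius zero is therefore Huber's contamination neighborhood.

A *model* is a list of *layers* $(\phi_k,\eta_k)$, $k=1,\dots,L$, with $\phi_k$ admissible and $\eta_k\ge0$. A chain of probability measures $G_0,\dots,G_L$ is *feasible* if $D_{\phi_k}(G_k,G_{k-1})\le\eta_k$ for all $k$. The uncertainty class is

$$\mathcal F_\theta=\{G_L:\ G_0,\dots,G_L\text{ is feasible and }G_0=F_\theta\}. \tag{3}$$

The class of [1] is the two-layer case

$$\mathcal F_\theta=\{(1-\epsilon)G+\epsilon H:\ D(G,F_\theta)\le\eta,\ H\text{ arbitrary}\}. \tag{4}$$

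Fix a unit vector $u$. The *overlap radius* and the *minimax bias* are

$$b=\sup\{R\ge0:\mathcal F_{Ru}\cap\mathcal F_{-Ru}\neq\emptyset\},\qquad B=\inf_T\sup_\theta\sup_{Q\in\mathcal F_\theta}|T(Q)-\theta|,$$

where $T$ ranges over all functionals. The bias is measured from the nominal parameter, so both kinds of error contribute.

Let $\Theta(Q)=\{\theta:Q\in\mathcal F_\theta\}$, and let $\operatorname{rad}S$ be the radius of the smallest closed ball containing $S$. If $Q\in\mathcal F_{Ru}\cap\mathcal F_{-Ru}$, then $T(Q)$ is at distance at least $R$ from one of $\pm Ru$. On the other hand, $\Theta(Q)$ has diameter at most $2b$. With Jung's theorem, these two facts give

$$b\le B\le\sqrt{\frac{2d}{d+1}}\;b. \tag{5}$$

**Theorem II.1.** *For every nominal density (1), every model (3) and every $Q$ with $\Theta(Q)\ne\emptyset$,*

$$\operatorname{rad}\Theta(Q)\le b .$$

*Hence $B=b$ in every dimension. If $b<\infty$, the center $\hat T(Q)$ of the smallest ball containing $\Theta(Q)$ is a minimax estimator.*

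*Remark II.1.* The same estimator is minimax for every seminorm $\|\cdot\|$. Its bias is at most $b\max_{|v|=1}\|v\|$, and the pairs $\pm Rv$ with $R<b$ give the matching lower bound. In particular, $\hat T$ estimates all linear functions of $\theta$ optimally at the same time.

Three standard properties of $D_\phi$ will be used [18]:

- It is jointly convex and positively homogeneous.
- It does not increase under Markov kernels.
- On a compact metric space it is weakly lower semicontinuous.

To use the last one, the classes are also considered on the one-point compactification $\Omega=\mathbb R^d\cup\{\infty\}$. The map that sends $\infty$ to the origin and fixes all other points preserves each $F_\theta$ and preserves feasibility. Thus classes have a common member on $\Omega$ if and only if they have one on $\mathbb R^d$.

**Lemma II.2.**

*(a) On $\Omega$, each $\mathcal F_\theta$ is convex and weakly compact.*

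*(b) The classes $\mathcal F_{Ru}$ and $\mathcal F_{-Ru}$ overlap if and only if $R\le b$.*

*(c) If the radii of the layers decrease to $(\eta_1,\dots,\eta_L)$, the overlap radii decrease to $b$.*

*(d) For Gaussian $f$, the value of $b$ does not depend on $d$.*

*Proof.* Feasible chains starting at $F_\theta$ form a convex and weakly compact set, which gives (a). By the same compactness, overlap is preserved under limits of $(R,\eta_1,\dots,\eta_L)$.

For $t>0$,

$$\int\min\{f(y-Ru),tf(y+Ru)\}\,dy=\int_0^\infty\operatorname{vol}\big(\{f(\cdot-Ru)>w\}\cap\{tf(\cdot+Ru)>w\}\big)\,dw .$$

The two sets are balls centered at $\pm Ru$ whose radii do not depend on $R$. The integral is therefore nonincreasing in $R$. Blackwell's theorem for two hypotheses [19] states that such an ordering, for all $t$, implies the existence of a Markov kernel mapping $(F_{Ru},F_{-Ru})$ to $(F_{R'u},F_{-R'u})$ whenever $R'<R$. Overlap at $R$ thus implies overlap at $R'$. Together with the limit property, this proves (b).

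If $R>b$, the limit property shows that there is still no overlap at $R$ for slightly larger radii. With (b), this proves (c).

For (d), projecting onto $u$ and appending independent Gaussian coordinates are kernels between the $d$-dimensional pair and the one-dimensional pair. ∎

## III. Reduction to Two Hypotheses

The proof rests on the following inequality.

**Lemma III.1 (Reflection).** *Let $h$ be continuous and convex on $[-c,c]$, $c>0$. If $z_i\in[-c,c]$, $\lambda_i\ge0$ and $\sum_i\lambda_iz_i=0$, then*

$$\sum_i\lambda_i\max\{h(z_i),-h(-z_i)\}\ge0 .$$

*Proof.* It suffices to find a slope $a$ with $\max\{h(z),-h(-z)\}\ge az$ on $[-c,c]$. If $h(0)\ge0$, take a subgradient at zero.

Otherwise, let $r$ be the largest number in $(0,c]$ with $h(r)+h(-r)\le0$, and put $a=(h(r)-h(-r))/(2r)$. On $[-r,r]$, the function $h$ lies below its chord, which lies below the line $az$. Hence $-h(-z)\ge az$ there. If $r<c$, then $h(r)+h(-r)=0$ and the chord lies on the line $az$. Convexity then gives $h(z)\ge az$ for $|z|>r$. ∎

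*Proof of Theorem II.1.* Assume $b<\infty$. By compactness of closed balls, it is enough to bound the radius of each finite subset of $\Theta(Q)$. Suppose that such a subset has radius $R>b$, and translate its center to the origin. The center of a smallest enclosing ball lies in the convex hull of the points on its boundary. Hence there are $\theta_i\in\Theta(Q)$ and $\lambda_i>0$ with

$$|\theta_i|=R,\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\theta_i=0. \tag{6}$$

A contradiction is derived in three stages. The first expresses the absence of overlap by a Lagrangian. The second eliminates the intermediate layers. The third replaces $Q$ by a symmetric measure without increasing the Lagrangian.

### A. Separation stage

Call a chain of finite measures $G_0,\dots,G_L$ *symmetric* if $G_L$ is invariant under $y\mapsto-y$. Let $\mathcal C\subset\mathbb R^{2L}$ consist of all $(m_k,r_k)_{k\le L}$ for which some symmetric chain satisfies

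$$G_0=F_{Ru},\qquad G_k(\mathbb R^d)=m_k,\qquad D_{\phi_k}(G_k,G_{k-1})\le r_k .$$

The set $\mathcal C$ is convex. It is also closed, as is seen by taking weak limits on $\Omega$ and moving the mass at $\infty$ to the origin. It does not contain $(1,\eta_k)_{k\le L}$, since a symmetric member of $\mathcal F_{Ru}$ would also belong to $\mathcal F_{-Ru}$.

Strict separation gives $\gamma>0$ and multipliers $\kappa_k,\mu_k$ such that

$$\sum_k(\kappa_kr_k+\mu_km_k)\ge\sum_k(\kappa_k\eta_k+\mu_k)+\gamma\quad\text{on }\mathcal C .$$

Since the $r_k$ can be increased freely, $\kappa_k\ge0$. If $\mathcal C$ is empty, take $\kappa_k=1$ and $\mu_k=0$.

Choose $\sigma>0$ with $\sigma\sum_k(\eta_k+2)<\gamma$, and define

$$\psi_k(t)=(\kappa_k+\sigma)\phi_k(t)+\sigma(\sqrt t-1)^2+\mu_kt,\qquad J(g_0,\dots,g_L)=\sum_{k=1}^Lg_{k-1}\psi_k(g_k/g_{k-1}).$$

The Lagrangian of a chain with densities $g_k$ is $\mathcal L=\int J\,d\mu$. Put

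$$\mathcal L_0=\sum_k\big(\kappa_k\eta_k+\mu_k+\sigma(\eta_k+2)\big).$$

The following properties hold.

- **(L1)** Every feasible chain has $\mathcal L\le\mathcal L_0$. Indeed, the squared Hellinger distance between probability measures is at most two.
- **(L2)** Every symmetric chain starting at some $F_v$ with $|v|=R$ has $\mathcal L>\mathcal L_0$. After a rotation, this follows from the separation if all its divergences are finite. Otherwise $\mathcal L=\infty$.
- **(L3)** $J(0,g_1,\dots,g_L)\ge0$ for all numbers $g_k\ge0$.

To prove (L3), suppose first that $\mathcal C\neq\emptyset$. Take a symmetric chain from $F_{Ru}$ with finite Lagrangian, and add point masses $cg_k$ at the origin. The chain remains symmetric. By subadditivity, its Lagrangian increases by at most $cJ(0,g_1,\dots,g_L)$. A negative value of $J$ would contradict (L2) for large $c$. If $\mathcal C=\emptyset$, then (L3) holds because $\psi_k\ge0$.

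### B. Minimization stage

By (2) and the Hellinger term, $\chi_k(z)=\psi_k'(e^z)$ is a concave, strictly increasing bijection from $\mathbb R$ onto $(-\infty,a_k)$, where $a_k=\psi_k'(\infty)\le\infty$. For $s<a_k$, let

$$t_k(s)=\exp\chi_k^{-1}(s),\qquad V_k(s)=\sup_{t>0}\{st-\psi_k(t)\}.$$

The supremum is attained at $t_k(s)$. Both $V_k$ and $\chi_k^{-1}$ are continuous, convex and increasing. For all $g,p\ge0$,

$$p\,\psi_k(g/p)\ge sg-pV_k(s),\quad\text{with equality if }g=p\,t_k(s). \tag{7}$$

Starting from $s_L=s$, define $s_{k-1}=V_k(s_k)$ as long as $s_k<a_k$. Let $I$ be the set of $s$ for which the recursion reaches $s_0$.

Every $s<\min\{0,a_L\}$ belongs to $I$. Otherwise the recursion would stop at some $1\le k<L$ with $s_k\ge a_k$. Take $g_0=\dots=g_{k-1}=0$, $g_k=1$, and $g_j=g_{j-1}t_j(s_j)$ for $j>k$. The equalities in (7) telescope and give

$$J=a_k+sg_L-s_k<0,$$

contrary to (L3).

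By continuity and monotonicity, $I=(-\infty,a)$ for some $a\le\infty$. Each $s_k$ is a convex increasing function of $s\in I$. Therefore

$$Z(s)=\sum_{k=1}^L\chi_k^{-1}(s_k)$$

is convex and strictly increasing. It tends to $-\infty$ as $s\to-\infty$, because its last term does. It tends to $+\infty$ as $s\uparrow a$. For $a=\infty$ this again follows from the last term. For $a<\infty$, some $s_k$ must tend to $a_k$, since otherwise $a\in I$. Consequently,

$$\chi=Z^{-1}:\mathbb R\to I\quad\text{is concave and strictly increasing}. \tag{8}$$

This step shows that condition (2) survives nesting.

For $p>0$ and $q\ge0$, put

$$\Lambda(q,p)=\sup_{s\in I}\{sq-p\,s_0(s)\}.$$

Summing (7) over the layers gives

$$J(p,g_1,\dots,g_{L-1},q)\ge\Lambda(q,p). \tag{9}$$

For $q>0$, take $s=\chi(\ln(q/p))$ and

$$g_0=p,\qquad g_k=g_{k-1}t_k(s_k). \tag{10}$$

Then $g_L=pe^{Z(s)}=q$ and $J=sq-ps_0(s)$. Thus (10) attains equality in (9), and this $s$ attains the supremum defining $\Lambda$. It is therefore a subgradient of the convex function $\Lambda(\cdot,p)$ at $q$. Since it is continuous in $q$,

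$$\frac{\partial\Lambda}{\partial q}(q,p)=\chi(\ln(q/p)). \tag{11}$$

The numbers in (10) are continuous in $(p,q)$, and there is a constant $C$ such that

$$g_k\le C(p+q). \tag{12}$$

To see this, note that each factor $t_j(s_j)$ increases with $q/p$, and compare it with its value at $q=p$. For $q\le p$ use $g_k=p\prod_{j\le k}t_j(s_j)$. For $q\ge p$ use $g_k=q/\prod_{j>k}t_j(s_j)$.

### C. Reflection stage

Write $f_i(y)=f(y-\theta_i)$, and let $q$ be a finite version of the density of the absolutely continuous part of $Q$. Consider a feasible chain from $F_{\theta_i}$ to $Q$. By (L3), its singular part contributes a nonnegative amount to $\mathcal L$. Hence (L1) and (9) give

$$\int\Lambda(q,f_i)\,dy\le\mathcal L_0\quad\text{for every }i. \tag{13}$$

Integrals of this form are well defined, since $\Lambda$ is bounded below by a linear function.

Choose $c>0$ with $\chi(\ln c)\le0$. The function $\Lambda(\cdot,p)$ is nonincreasing on $[0,cp]$, so replacing $q$ by $\max\{q,c\min_if_i\}$ preserves (13) and integrability. It may thus be assumed that $q>0$.

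Let $q_i(y)$ be the minimizer of the strictly convex function

$$w\mapsto\Lambda(w,f_i(y))+\Lambda(w,f_i(-y))$$

on the closed interval with endpoints $q(y)$ and $q(-y)$. The function $q_i$ is measurable, positive and even. It is integrable because $q_i(y)\le q(y)+q(-y)$.

Fix $y$ with $|y|\notin\{0,R\}$, and suppose that $q(y)\le q(-y)$. Put $z_i=\langle\theta_i,y\rangle$ and

$$p(z)=\exp\ell(|y|^2+R^2-2z),\qquad h_w(z)=-\chi\big(\ln w-\ln p(z)\big),\qquad |z|\le R|y| .$$

By (6), $f_i(\pm y)=p(\pm z_i)$ and $\sum_i\lambda_iz_i=0$. The function $\ln p$ is convex by (1). The function $x\mapsto-\chi(\ln w-x)$ is convex and increasing by (8). Hence $h_w$ is convex.

By (11) and the minimizing property of $q_i(y)$, the inequality $h_w(z_i)\ge-h_w(-z_i)$ holds for $q(y)<w<q_i(y)$. The reverse inequality holds for $q_i(y)<w<q(-y)$. Therefore

$$
\begin{aligned}
&\Lambda(q(y),f_i(y))+\Lambda(q(-y),f_i(-y))-\Lambda(q_i(y),f_i(y))-\Lambda(q_i(-y),f_i(-y))\\
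&\quad=\int_{q(y)}^{q_i(y)}h_w(z_i)\,dw-\int_{q_i(y)}^{q(-y)}h_w(-z_i)\,dw\\
&\quad=\int_{q(y)}^{q(-y)}\max\{h_w(z_i),-h_w(-z_i)\}\,dw .
\end{aligned}
$$

The last interval does not depend on $i$. By Lemma III.1, the $\lambda$-average of the first line is nonnegative. That line is unchanged under $y\mapsto-y$, so the same holds when $q(y)>q(-y)$. Integrating over $y$ and using (13) yields

$$\sum_i\lambda_i\int\Lambda(q_i,f_i)\,dy\le\sum_i\lambda_i\int\Lambda(q,f_i)\,dy\le\mathcal L_0 .$$

Thus $\int\Lambda(q_i,f_i)\,dy\le\mathcal L_0$ for some $i$. Apply (10) at each $y$, with endpoints $f_i(y)$ and $q_i(y)$. By (12), this defines a chain of finite measures. The chain starts at $F_{\theta_i}$, is symmetric, and has $\mathcal L\le\mathcal L_0$. This contradicts (L2) and completes the proof. ∎

## IV. Minimax Bias for Relative Entropy and Outliers

For Gaussian $f$, only a scalar problem remains. Let $\Phi$ be the standard normal distribution function, and let $[y]_c$ denote $y$ clipped to $[-c,c]$. Define

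$$
\begin{aligned}
A(R,c)&=e^{-Rc}\Phi(R-c)+e^{Rc}\Phi(-R-c)+e^{-R^2/2}\big(2\Phi(c)-1\big),\\
W(R,c)&=e^{-Rc}\Phi(R-c)-e^{Rc}\Phi(-R-c).
\end{aligned}
$$

**Theorem IV.1.** *Consider the class (4) with $F_\theta=\mathcal N(\theta,I_d)$, $\eta>0$ and $0<\epsilon<1/2$. Put $\xi=\epsilon/(1-\epsilon)$. The equations*

$$W(R,c)=\xi A(R,c),\qquad-\ln A(R,c)-\xi Rc=\eta \tag{14}$$

*have a solution with $R,c>0$. For every such solution and every $d$, the minimax bias equals $R$. For $d=1$ it is attained by Huber's M-estimator with clipping level $c$.*

*Proof.* By Theorem II.1 and Lemma II.2(d), it suffices to find $b$ for $d=1$. Direct integration gives

$$A=\int e^{-R[y]_c}f(y-R)\,dy,\qquad W=\int_c^\infty\big(e^{-Rc}f(y-R)-e^{Rc}f(y+R)\big)\,dy .$$

The last integrand is nonnegative, and $\partial A/\partial c=-RW$. Hence $A$ decreases from $1$ to $e^{-R^2/2}$ as $c$ increases from $0$ to $\infty$.

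Consider $M(R)=\sup_{c\ge0}\{-\ln A-\xi Rc\}$. The supremum can be restricted to $c\le R/(2\xi)$, so it is attained and $M$ is continuous, with $M(0)=0$. Taking $c=\tau/R$ gives $\liminf_{R\to\infty}M(R)\ge(1-\xi)\tau$ for every $\tau>0$. Since $\xi<1$, there is an $R>0$ with $M(R)=\eta$. A maximizing $c$ is then positive, and stationarity gives $W=\xi A$. This proves existence.

Now let $(R,c)$ solve (14), and define

$$\hat g(y)=f(y-R)\,e^{-R[y]_c}/A .$$

This is the least favorable density of [1], [4] for the pair $F_{\pm R}$. It is even on $[-c,c]$, and $\hat g(y)\ge\hat g(-y)$ for $y>c$. It follows that

$$\int[y]_c\,\hat g\,dy=\xi c,\qquad D(\hat G,F_R)=\eta,\qquad\int\max\{\hat g(y),\hat g(-y)\}\,dy=1+\xi .$$

Therefore $(1-\epsilon)\max\{\hat g(y),\hat g(-y)\}$ is the density of a member of $\mathcal F_R\cap\mathcal F_{-R}$, and $b\ge R$.

If $R'>R$ and $D(G,F_{R'})\le\eta$, the variational inequality for the relative entropy gives

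$$R\int[y]_c\,dG\ge-\eta-\ln\int e^{-R[y]_c}\,dF_{R'}>-\eta-\ln A=\xi Rc .$$

Every $Q\in\mathcal F_{R'}$ thus satisfies $\int[y]_c\,dQ>(1-\epsilon)\xi c-\epsilon c=0$. By symmetry, the integral is negative on $\mathcal F_{-R'}$. Hence $b=R$. By translation, the same inequalities show that for $Q\in\mathcal F_\theta$, every zero of $t\mapsto\int[y-t]_c\,dQ$ lies within $R$ of $\theta$. ∎

*Remark IV.1.* In the boundary cases, $b=\sqrt{2\eta}$ for $\epsilon=0$, and $b=\Phi^{-1}(1/(2(1-\epsilon)))$ for $\eta=0$. The two effects together can cost more than the sum of their separate costs. The choice $R=c=1$ in (14) gives $\epsilon\approx0.156$ and $\eta\approx0.231$. The minimax bias is then $1$, whereas the separate biases are about $0.679$ and $0.234$.

## V. Fixed Sample Size and Sequential Estimation

Return to a general model (3). A sequence $Y_1,Y_2,\dots$ is *compatible with $\theta$* if the conditional distribution of each observation, given the past, belongs to $\mathcal F_\theta$. Modeling errors and outliers may thus change with time and react to earlier data.

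For $E\ge0$, let $b(E)$ be the overlap radius after a relative entropy layer of radius $E$ has been appended to the model. Then $b(0)=b$.

**Theorem V.1.** *Let $E>0$.*

*(a) If $b(E)<\infty$ and $\gamma>0$, there are estimators $T_k=T_k(Y_1,\dots,Y_k)$ and a constant $K$ such that*

$$\Pr\Big[\sup_{k\ge n}|T_k-\theta|>b(E)+\gamma\Big]\le e^{Kd-nE} \tag{15}$$

*for every $n$, every $\theta$ and every compatible sequence. For Gaussian $f$, the constant $K$ depends only on the layers, $E$ and $\gamma$.*

*(b) If $R<b(E)$, every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\frac1n\ln\sup_\theta\sup_{Q\in\mathcal F_\theta}Q^n\big[|T_n-\theta|>R\big]\ge-E .$$

The bound (15) holds in particular at any stopping time that is at least $n$.

The construction follows the method of estimation by tests on a net [20]. Exponential tests between convex classes, and their validity for dependent data, are familiar from [21], [22]. Here the tests compare several points at once, because pairwise tests control only the diameter. The number of points is kept bounded by the core-set principle [23].

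*Proof.*

### A. Discretization

Insert a squared Hellinger layer of radius $\eta_0>0$ before the first layer, and call the resulting classes $\mathcal F'_\theta$. Append the relative entropy layer of radius $E$, and call the resulting classes $\mathcal F''_\theta$. Both are considered on $\Omega$. By Lemma II.2(c), $\eta_0$ can be chosen so that the overlap radius $b''$ of $\mathcal F''$ satisfies $b''\le b(E)+\gamma/3$.

Choose $0<\Delta\le\gamma/3$ such that the squared Hellinger distance between $F_v$ and $F_0$ is at most $\eta_0$ for $|v|\le\Delta$. Let $\Gamma$ be a maximal $\Delta$-separated subset of $\mathbb R^d$. The true parameter has a neighbor $\theta^*\in\Gamma$ with

$$|\theta-\theta^*|\le\Delta,\qquad\mathcal F_\theta\subset\mathcal F'_{\theta^*}.$$

Finally, choose an integer $m\ge2$ with $b''/\sqrt{1-1/m}\le b''+\gamma/3$.

### B. An exponential bound

Let $h$ be bounded and upper semicontinuous on $\Omega$, with $\int h\,dP<0$ for all $P\in\mathcal F''_{\theta^*}$. Then

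$$\Pr\Big[\sum_{j\le k}h(Y_j)\ge0\text{ for some }k\ge n\Big]\le e^{-nE}. \tag{16}$$

To prove this, use the duality formula [24]

$$\sup_{P:\,D(P,Q)\le E}\int h\,dP=\inf_{\tau>0}\tau\Big(E+\ln\int e^{h/\tau}dQ\Big).$$

The supremum of the left side over $Q\in\mathcal F'_{\theta^*}$ is negative, because $\mathcal F''_{\theta^*}$ is compact. The expression inside the infimum is convex and continuous in $\tau$. It is concave and upper semicontinuous in $Q$, which ranges over a compact convex set. By Sion's theorem [25], the supremum over $Q$ and the infimum over $\tau$ can be exchanged.

Hence a single $\tau$ satisfies $\int e^{h/\tau}dQ\le e^{-E}$ for all $Q\in\mathcal F'_{\theta^*}$. The process $\exp(kE+\sum_{j\le k}h(Y_j)/\tau)$ is then a nonnegative supermartingale starting at one. Its maximal inequality gives (16).

### C. Localization

There is a $p<1$, depending only on the layers of $\mathcal F''$, such that no feasible chain on $\{0,1\}$ starts with mass at least $p$ at $1$ and ends with mass at most $1/2$ there. Otherwise, taking limits and mixing with a constant chain would give a feasible chain from the point mass at $1$ to the uniform distribution. The kernel $1\mapsto F_{Ru}$, $0\mapsto F_{-Ru}$ would turn it into a feasible symmetric chain for every $R$, contrary to $b''<\infty$.

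Choose $r$ with $F_0[|\langle u,Y\rangle|<r]\ge p$. Let $U$ be a $1/2$-net of the unit sphere with at most $5^d$ elements. At time $k$, call $\vartheta\in\Gamma$ a *candidate* if each of the open slabs

$$\{y\in\mathbb R^d:|\langle v,y-\vartheta\rangle|<r\},\qquad v\in U,$$

contains more than half of $Y_1,\dots,Y_k$.

For two candidates $\vartheta,\vartheta'$, the slabs in each direction share an observation. Hence

$$|\vartheta-\vartheta'|\le2\max_{v\in U}|\langle v,\vartheta-\vartheta'\rangle|\le4r.$$

By data processing, each slab around $\theta^*$ has probability greater than $1/2$ under every member of $\mathcal F''_{\theta^*}$. Apply (16) with $h$ equal to $1/2$ minus the indicator of the slab. It follows that $\theta^*$ is a candidate at all times $k\ge n$, except with probability at most $5^de^{-nE}$.

### D. Elimination

Call $S\subset\Gamma$ *wide* if $|S|\le m$ and $\operatorname{rad}S>b''$. By Theorem II.1, the classes $\mathcal F''_\vartheta$, $\vartheta\in S$, then have no common member.

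Their product is compact and convex, so it can be strictly separated from the diagonal in the product space of signed measures. This gives continuous functions $h_{S,\vartheta}$ on $\Omega$ with

$$\sum_{\vartheta\in S}h_{S,\vartheta}=0,\qquad\sum_{\vartheta\in S}\max_{P\in\mathcal F''_\vartheta}\int h_{S,\vartheta}\,dP<0 .$$

After adding constants that sum to zero, each of the maxima is negative.

At time $k$, discard a candidate $\vartheta$ if it belongs to a wide set $S$ of candidates with $\sum_{j\le k}h_{S,\vartheta}(Y_j)\ge0$. Let $T_k$ be the center of the smallest ball containing the surviving candidates, or zero if there are none.

Every wide set of candidates loses a member, so the survivors contain no wide set. Let $\rho$ be their radius. Draw $m$ independent points $X_1,\dots,X_m$ from the survivors on the boundary of their smallest ball, with weights as in (6). With $\bar X$ their average,

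$$\rho^2\Big(1-\frac1m\Big)=\mathrm E\,\frac1m\sum_j|X_j-\bar X|^2\le\mathrm E\,\big(\operatorname{rad}\{X_1,\dots,X_m\}\big)^2\le(b'')^2 .$$

If $\theta^*$ survives, it follows that $|T_k-\theta|\le\rho+\Delta\le b(E)+\gamma$.

When $\theta^*$ is a candidate, every set that can discard it lies within distance $4r$ of $\theta^*$. That ball contains at most $(1+8r/\Delta)^d$ points of $\Gamma$. By (16) and a union bound, the probability in (15) is at most

$$\Big(5^d+(1+8r/\Delta)^{d(m-1)}\Big)e^{-nE}.$$

For Gaussian $f$, the numbers $\eta_0,\Delta,m,p,r$ can be chosen independently of $d$. This proves (a).

### E. Converse

Take a finite $R'$ with $R<R'\le b(E)$. There are $Q_\pm\in\mathcal F_{\pm R'u}$ and $P$ with $D(P,Q_\pm)\le E$. The events $\mathcal E_\pm=\{|T_n\mp R'u|>R\}$ cover the sample space, so one of them has $P^n$-probability at least $1/2$. For that sign and any $\zeta>0$, the law of large numbers gives

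$$Q_\pm^n[\mathcal E_\pm]\ge e^{-n(E+\zeta)}\,P^n\Big[\mathcal E_\pm,\ \sum_{j\le n}\ln\frac{dP}{dQ_\pm}(Y_j)\le n(E+\zeta)\Big]\ge e^{-n(E+\zeta)}\big(\tfrac12-o(1)\big).$$

This proves (b). ∎

### F. Sample size and error exponent

Suppose that $b<\infty$. By Lemma II.2(c), $b(E)\downarrow b$ as $E\downarrow0$. For Gaussian $f$, Theorem V.1 therefore gives accuracy $b+\gamma$ with confidence $1-\alpha$ from $O(d+\ln(1/\alpha))$ observations, where the constant depends only on the layers and $\gamma$. Conversely, the classes overlap at $R=b$. At every sample size, every estimator thus has an error of at least $b$ with worst-case probability at least $1/2$.

Next, define

$$C(R)=\inf_{Q_\pm\in\mathcal F_{\pm Ru}}\ \inf_P\ \max\{D(P,Q_+),D(P,Q_-)\}.$$

The inner infimum is the common radius at which relative entropy balls around $Q_+$ and $Q_-$ begin to overlap. This is their Chernoff distance; see [1, Sec. III-B]. Let $p_n(R)$ be the minimax value of $\Pr[|T_n-\theta|>R]$, taken either over i.i.d. observations or over all compatible sequences.

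**Corollary V.2.** *At every continuity point $R>0$ of the nondecreasing function $C$,*

$$\lim_{n\to\infty}-\frac1n\ln p_n(R)=C(R).$$

*For Gaussian $f$, the limit does not depend on $d$, and the result remains valid for $d=o(n)$.*

*Proof.* By Lemma II.2(b), $C(R)=\inf\{E:b(E)\ge R\}$. If $0<E<C(R)$, then $b(E)<R$ and Theorem V.1(a) applies. If $E>C(R)$, continuity gives $b(E)>R$ and Theorem V.1(b) applies.

In the Gaussian case, $b(E)$ does not depend on $d$, and $Kd=o(n)$. The measures in the converse can be taken as fixed one-dimensional measures times a common Gaussian factor, so that bound is uniform in $d$. ∎

## VI. Other Nominal Distributions and Distances

The bounds (5) use only invariance under translations and rotations. The next two results show that the upper bound can be approached if either (1) or (2) is dropped.

**Proposition VI.1.** *Let $d\ge2$ and $0\le\epsilon<1/(d+2)$. For the class (4), the ratio $B/b$ can be made arbitrarily close to $\sqrt{2d/(d+1)}$ by a choice of $\eta$ and of a spherically symmetric unimodal nominal density.*

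*Proof.* Let $\theta_0,\dots,\theta_d$ be the vertices of a regular simplex with circumradius one and edge length $s=\sqrt{2(d+1)/d}$. Let $U_a$ be the uniform distribution on the centered ball of radius $a$. For $0<a<s/2$ and $0<\beta<1/2$, take

$$F_0=(1-\beta)U_a+\beta U_{s+a}.$$

Let $Q$ be the average of the translates of $U_a$ to the vertices. On the small ball around $\theta_i$, the ratio $dQ/dF_{\theta_i}$ is at most $2$. On the other small balls it is at most $(1+s/a)^d/\beta$. Hence

$$D(Q,F_{\theta_i})\le\eta:=\frac d{d+1}\ln\frac1\beta+d\ln\Big(1+\frac sa\Big)+\ln2$$

for every $i$, and $B\ge1$.

Now let $2R>s+2a$, and let $S$ be the support of $F_{-Ru}$. Then $F_{Ru}(S)\le\beta$. A common member of $\mathcal F_{\pm Ru}$ gives mass at most $\epsilon$ to the complement of $S$. Its uncontaminated part $G$ under the hypothesis $Ru$ must then satisfy $G(S)\ge1-\xi$, where $\xi=\epsilon/(1-\epsilon)<1/(d+1)$. By data processing,

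$$D(G,F_{Ru})\ge(1-\xi)\ln\frac1\beta-\ln2,$$

which exceeds $\eta$ for small $\beta$. Thus $b\le s/2+a$, and $a$ can be made arbitrarily small. ∎

**Proposition VI.2.** *Let $F_\theta=\mathcal N(\theta,I_2)$, and let $\mathcal F_\theta$ be the total variation ball of radius $\nu$. Then $B/b\to2/\sqrt3$ as $\nu\downarrow0$.*

*Proof.* Here $b=\Phi^{-1}(1/2+\nu)$. Let $\theta_1,\theta_2,\theta_3$ form a centered equilateral triangle of circumradius $R$. Let $q$ be the pointwise median of the densities $f_1,f_2,f_3$. At every point,

$$\sum_i|q-f_i|=\frac12\sum_{i<j}|f_i-f_j|.$$

By symmetry, $\|q-f_i\|_1=\frac12\|f_1-f_2\|_1$.

As $R\to0$, $f_i=f\cdot(1+\langle\theta_i,y\rangle)+o(R)$ in $L^1$. The median of three linear functions is odd, so $\int q\,dy=1+o(R)$. After normalization, $q$ is therefore within total variation distance $\Phi(\sqrt3R/2)-1/2+o(R)$ of each $F_{\theta_i}$. This gives $\liminf B/b\ge2/\sqrt3$, and (5) gives the upper bound. ∎

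Total variation balls have least favorable pairs at all sample sizes [2]. The existence of such pairs therefore does not imply the reduction in Theorem II.1.

## VII. Conclusion

The minimax bias and the optimal error exponent of multivariate location estimation have been determined under simultaneous modeling errors and outliers. Both coincide with the limits of a binary robust test. This holds for every nesting of admissible divergence balls and contamination neighborhoods around a Gaussian or compound Gaussian distribution. For the composite class of [1] with a Gaussian nominal distribution, two scalar equations give the bias in every dimension.

The results assume a known scatter matrix, and the estimators are not claimed to be computationally efficient. Conditions (1) and (2) cannot simply be omitted, but they have not been shown to be necessary. In particular, the combination of the $\chi^2$ distance with outliers is not covered.
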